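# How Smooth Can a Game Solver Be? Optimal Sensitivity in Normal and Extensive Form Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable game solvers replace the Nash equilibrium of a zero-sum game with a smooth approximation, usually the quantal response equilibrium (QRE). We ask how smooth such an approximation can be. Consider any map taking an arbitrary $n\times m$ payoff matrix to a row strategy with exploitability at most $\varepsilon$. We show that its least possible Lipschitz constant, from the entrywise maximum norm to $\ell_1$, is

$$\Theta\Big(\tfrac1\varepsilon\sqrt{k\log(2n/k)}\Big),\qquad k=\min\{n,\log_2(nm)\}.$$

A larger opponent thus forces a more sensitive strategy, up to a ceiling of order $\sqrt n/\varepsilon$. Solvers built from fixed convex regularizers, including the QRE, have no such ceiling: their optimum is $\Theta(\sqrt{\log n\,\log(nm)}/\varepsilon)$. We also treat perfect-recall extensive form games with arbitrary sequence form payoffs. There, the suitably scaled dilated entropy solver of Ling, Fang and Kolter is within a factor 24 of optimal when both players' strategies are measured. It can lose an unbounded factor when only one is.

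## 1 Introduction

Game solvers can now serve as layers of a neural network. Ling et al. [2018] built such a layer for zero-sum games by differentiating through the logit QRE [McKelvey and Palfrey, 1995]. They extended it to game trees by proving that dilated entropy regularization yields the QRE of the reduced normal form. Some approximation is needed, since exact equilibria jump as the payoffs vary. However, this leaves open whether the QRE is the best approximation for the purpose. Another layer might return equally good strategies and pass back much smaller gradients.

In this paper, we determine the best tradeoff between exploitability and worst-case sensitivity to the payoffs. We pay particular attention to layers where only one player's strategy is used, as in the security experiment of Ling et al., which observes only the defender. The closest earlier result is that of Epasto et al. [2020], who showed that the optimal sensitivity for a single agent with $n$ options is $\Theta(\log n/\varepsilon)$. For game trees, Fan et al. [2024] proved that dilated entropy is an optimal regularizer for online learning up to logarithmic factors, and Soleymani et al. [2026] removed those factors. These lower bounds involve a single strategy space. Our main bound applies to every solver and measures the effect of the opponent's strategy space as well.

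Two ideas drive the results. For the lower bound, a large opponent can force a player to reproduce a hidden vector, and no map can decode that vector stably from the payoffs. For the upper bound, we control unlikely actions with a regularizer and likely actions with payoff noise. We also prove that regularization alone cannot match this combination.

The analysis borrows several tools. Averaging perturbed solutions underlies the Steiner point, whose Lipschitz constant grows as the square root of the dimension [Przesławski and Yost, 1989], and the layers of Berthet et al. [2020]. Our decoding argument combines the linearization of Lipschitz retractions [Lindenstrauss, 1964] with the integration by parts used in fingerprinting [Dwork et al., 2015].

We illustrate the bounds on the strategy spaces of two games from Ling et al., taking the worst case over all payoff matrices. For one-card poker, their solver is optimal up to a constant. For the security game with $t$ attacks, the defender's sensitivity is of order $2^t/\varepsilon$ under their solver, $2^{t/2}/\varepsilon$ under the best regularizers, and $1/\varepsilon$ under ours.

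## 2 Sensitivity and Quantal Response in Normal Form Games

### 2.1 Zero-Sum Games and Solvers

The min player chooses $u\in U$, the max player chooses $v\in V$, and the payoff is $P(u,v)=u^TPv$. In this section $U$ and $V$ are the simplices on $n\ge2$ and $m\ge2$ actions. We state the definitions so that they also apply to the sequence form.

A *test* is an affine function $g:U\to[-1,1]$. Put

$$\|P\|=\max_{u,v}|P(u,v)|,\qquad d(u,u')=\max_{\text{tests }g}\,\big(g(u)-g(u')\big).$$

On simplices these are the entrywise maximum norm and the $\ell_1$ distance.

An *$\varepsilon$-solver* assigns to every game $P$ strategies $u(P)$ and $v(P)$, each of which guarantees the value of $P$ to within $\varepsilon$. Its *sensitivity* $L_u$ is the least $L$ such that

$$d(u(P),u(P'))\le L\|P-P'\|\quad\text{for all }P,P'.$$

We define $L_v$ likewise. Solvers need not be differentiable or efficient. All constants in asymptotic notation are universal, and $\log$ is the natural logarithm.

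**Theorem 1.** *Let $k=\min\{n,\log_2(nm)\}$ and $\ell=\log_2(2n/k)$. The optimal $L_u$ over all $\varepsilon$-solvers for $n\times m$ games is $\Theta(\sqrt{k\ell}/\varepsilon)$. A smooth solver attains $L_u\le70\sqrt{k\ell}/\varepsilon$.*

*Proof.* (Sketch) The min player picks one of $b$ blocks and $j$ signs within it. The max player picks all $bj$ signs, which lets him penalize the $\ell_1$ distance between her average signs and a hidden vector. A solver must track this vector, so its Jacobian has large trace on average. Khintchine's inequality turns this into $L_u=\Omega(j\sqrt b/\varepsilon)$, and we take $j\approx\ell$ and $bj\approx k$. The matching solver is described in Section 2.3. Full proofs are in Appendices A.2 and A.3. ∎

### 2.2 Quantal Response Equilibria

The logit QRE with temperatures $\tau$ and $\rho$ is the saddle point of

$$u^TPv+\tau\sum_i u_i\log u_i-\rho\sum_j v_j\log v_j.$$

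It is a $(\tau\log n+\rho\log m)$-solver. A standard strong convexity calculation, included in Appendix A.3, gives

$$L_u\le\sqrt{\frac1{\tau^2}+\frac1{\tau\rho}}.\tag{1}$$

A common rationality $\lambda=1/\tau=1/\rho=\log(nm)/\varepsilon$ therefore gives $L_u,L_v\le\sqrt2\log(nm)/\varepsilon$. One may also smooth the players separately, as in Nesterov [2005]. Taking $\tau=\varepsilon/(2\log n)$ and $\rho=\varepsilon/(2\log m)$ gives

$$L_u\le\frac2\varepsilon\sqrt{\log n\,\log(nm)}.\tag{2}$$

Call a solver *regularized* if it returns the solution of

$$u=\nabla\Phi(-Pv),\qquad v=\nabla\Psi(P^Tu),\tag{3}$$

where $\Phi,\Psi$ are differentiable convex functions, independent of $P$, with gradients in $U$ and $V$. The solution exists and is unique (Appendix A.4). By convex conjugacy, this class covers every pair of continuous, strictly convex regularizers. Taking $\Phi(x)=\mathbb E\max_i(x_i+\xi_i)$, it also covers the QRE for any additive noise with a density and finite mean [Hofbauer and Sandholm, 2002].

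**Theorem 2.** *The optimal $L_u$ over regularized $\varepsilon$-solvers for $n\times m$ games is $\Theta(\sqrt{\log n\,\log(nm)}/\varepsilon)$.*

*Proof.* (Sketch) The upper bound is (2). For the lower bound, each response map must be steep somewhere, with slopes of order $\log n/\varepsilon$ and $\log m/\varepsilon$. Coupling the two steep directions by a rank-one payoff produces the geometric mean of the slopes. The full proof is in Appendix A.4. ∎

Two-temperature logit is thus optimal among all solvers, up to a constant, when $\log_2m\le\sqrt n$. When $\log_2 m\ge n$, every regularized solver loses a factor $\Omega(\sqrt{\log n\log m/n})$. This is unbounded even for $n=2$.

### 2.3 An Optimal Solver

Set $\kappa=k/\ell$ and

$$\chi(t)=\frac{\kappa t}{1+\kappa t},\qquad \psi(t)=\int_0^t\log\chi=t\log(\kappa t)-\Big(t+\frac1\kappa\Big)\log(1+\kappa t).$$

The function $\psi$ is a rescaled negative Bose–Einstein entropy. Its curvature is $\psi''(t)=1/(t(1+\kappa t))$, which resembles that of $t\log t$ below $1/\kappa$ and decays faster above it. Let

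$$q=4+\log_2\frac n\kappa,\qquad\sigma=\frac\varepsilon4,\qquad\tau=\frac\sigma q,\qquad\rho=\frac\sigma{\log m}.$$

Draw $x_1,\dots,x_n$ independently from the density proportional to $(1-t^2/\sigma^2)^q$ on $[-\sigma,\sigma]$. The solver returns the expected saddle point of

$$u^TPv-x^Tu+\tau\sum_i\psi(u_i)-\rho\sum_jv_j\log v_j.\tag{4}$$

The order of operations matters. A QRE averages over noise inside each player's response and then solves for equilibrium. Here both players respond to the realized noise, and we average afterwards.

For each sample of $x$, the Newton and backpropagation matrix is that of Ling et al. with different diagonal blocks. Our guarantee concerns the exact expectation.

**A Note on Normalization.** With one exception, stated in Theorem 3(c), our lower bounds use only games with $\|P\|\le400\varepsilon$. They therefore hold for solvers restricted to $\|P\|\le1$ whenever $\varepsilon\le1/400$. The normal form lower bounds also apply to log-probabilities, because $\|u-u'\|_1\le\|\log u-\log u'\|_\infty$. We claim no upper bounds for log-probabilities.

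## 3 Sensitivity in Extensive Form Games

### 3.1 Sequence Form Representation

Now let $U$ and $V$ be the polytopes of realization plans of two players with perfect recall [von Stengel, 1996]. Let $N_u,N_v\ge2$ count their reduced pure strategies. We delete forced moves, so that each information set has at least two actions.

As in the module of Ling et al., the polytopes are fixed and the input is an arbitrary sequence form matrix. A game is thus any function that is affine in each of $u$ and $v$. Our lower bounds concern this general-purpose interface, and a particular parametric family of games may be easier.

The following fact transfers lower bounds to the sequence form. It is proved in Appendix A.5.

**Lemma 1.** *A sequence form polytope with $N$ reduced pure strategies maps affinely onto $[-1,1]^r$ for some $r\ge\frac13\log_2N$.*

### 3.2 Optimality of Dilated Entropy

Theorem 1 of Ling et al. states that the saddle point under unit-weight dilated entropy is realization equivalent to the logit QRE of the reduced normal form at rationality 1. Multiplying the input by $\lambda$ gives rationality $\lambda$.

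**Theorem 3.** *The following hold for every pair of sequence form polytopes.*

*(a) Every $\varepsilon$-solver has $L_u\ge\log_2N_u/(12\varepsilon)$. The dilated entropy solver with $\lambda=\log(N_uN_v)/\varepsilon$ minimizes $\max\{L_u,L_v\}$ over all $\varepsilon$-solvers to within a factor 24.*

*(b) The optimal $L_u$ over regularized $\varepsilon$-solvers is $\Theta(\sqrt{\log N_u\,\log(N_uN_v)}/\varepsilon)$.*

*(c) If $U$ is a simplex on $n$ actions, Theorem 1 holds with $m=N_v$. The lower bound in this part uses games with $\|P\|\le12\varepsilon\sqrt k$.*

*Proof.* (Sketch) The upper bounds come from the reduced normal form. The lower bounds in (a) and (b) require only that the polytopes map onto cubes. Part (c) needs a new construction, because sequence form payoffs cannot be changed independently for each of the opponent's pure strategies. We let the opponent check the hidden vector in a Hadamard basis. The full proof is in Appendix A.5. ∎

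### 3.3 Sensitivity Against an Arbitrary Opponent

The ceiling $\sqrt n$ has an analogue for every tree. Let $\mathcal T$ be the set of the min player's terminal actions, meaning those followed by none of her information sets. Define

$$\Lambda(U)=\max_{u\in U}\sum_{i\in\mathcal T}\sqrt{u_i}.$$

This can be computed from the leaves upward. A terminal action has value 1, parallel information sets add their values, and an information set takes the Euclidean norm of the values of its actions.

**Theorem 4.** *For all sequence form polytopes $U,V$, some smooth $\varepsilon$-solver has $L_u\le26\Lambda(U)/\varepsilon$. If $V$ is a simplex with at least $2^{|\mathcal T|}$ actions, every $\varepsilon$-solver has $L_u\ge\Lambda(U)/(1400\varepsilon)$.*

*Proof.* (Sketch) For the upper bound, we divide the noise among parallel information sets in proportion to their values. For the lower bound, we hide one coordinate in each of many pairs of terminal actions and apply a weighted form of the decoding argument. The full proof is in Appendix A.6. ∎

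## 4 Examples

These examples follow from the theorems. Each concerns the worst case over all payoffs on the given strategy spaces.

### 4.1 One-Card Poker

With $n$ cards, the players have $3^n$ and $4^n$ reduced pure strategies. The first player's opening bets map her polytope onto an $n$-dimensional cube, so every solver has $L_u\ge n/(4\varepsilon)$ by Lemma 2 in the appendix. By (1), dilated entropy achieves $L_u\le\sqrt2\,n\log(12)/\varepsilon$. It is within a factor 15 of optimal, even if only the first player is observed.

### 4.2 Security Resource Allocation Game

The defender, whom we take as the min player, divides five resources between two targets and so has six actions. The attacker makes $t$ attacks and sees whether each succeeds. His strategy count satisfies $N_1=2$ and $N_t=2N_{t-1}^2$, so $\log_2N_t=2^t-1$.

| Class of $\varepsilon$-solvers | Best sensitivity of the defender |
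|---|---|
| Dilated entropy, common rationality | $\Theta(2^t/\varepsilon)$ |
| Regularized | $\Theta(2^{t/2}/\varepsilon)$ |
| Unrestricted | $\Theta(1/\varepsilon)$ |

The last two rows follow from Theorem 3(b,c). For the first, (1) and Theorem 3(a), applied to the attacker, force $\lambda=\Omega(2^t/\varepsilon)$. Now perturb the zero game by adding $+\delta$ to three of the defender's actions and $-\delta$ to the others. At $\delta=0$ her strategy moves at speed $\lambda$ in $\ell_1$. The matching upper bound is (1).

## 5 Conclusion

We have determined, up to universal constants, how smooth a zero-sum solver of given accuracy can be in normal form, and in sequence form when both strategies are measured. Entropy regularization is optimal for the pair of strategies. For a single strategy facing a very large opponent, no fixed regularizers are optimal. Two questions remain open: the optimal $L_u$ for an arbitrary pair of trees, and whether Theorem 3(c) persists for bounded payoffs and constant $\varepsilon$.

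## A Proofs and Derivations

We write $\operatorname{clip}$ for coordinatewise truncation to $[-1,1]$. We use two standard facts.

- Khintchine's inequality states that $\|y\|_2\le\sqrt2\,\mathbb E|\xi^Ty|$ for uniform random signs $\xi$ [Szarek, 1976].
- The density $f_0(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$ has score $-f_0'/f_0$ with mean zero and second moment $\int_{-1}^115t^2\,dt=10$.

### A.1 Sign flips

Let $z_1,\dots,z_r$ be tests, and let $P_c$ be games indexed by $c\in\{\pm1\}^r$. Write $u_c=u(P_c)$, and let $c^j$ be $c$ with its $j$th sign flipped. Suppose that $\|P_c-P_{c^j}\|\le\delta$ for all $c,j$. For uniform $c$,

$$\mathbb E\sum_jc_jz_j(u_c)=\frac12\sum_j\mathbb E\,c_j\big[z_j(u_c)-z_j(u_{c^j})\big]\le\frac{rL_u\delta}2.\tag{5}$$

**Lemma 2.** *If an affine map $z$ takes $U$ onto $[-1,1]^r$, every $\varepsilon$-solver has $L_u\ge r/(4\varepsilon)$.*

*Proof.* Take $P_c(u,v)=-(2\varepsilon/r)\,c^Tz(u)$. The value is $-2\varepsilon$, so $c^Tz(u_c)\ge r/2$. Apply (5) with $\delta=4\varepsilon/r$. ∎

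A simplex maps onto the cube of dimension $\lfloor\log_2n\rfloor$. In that case Lemma 2 is, up to rounding, the bound of Epasto et al. [2020].

### A.2 The lower bound in Theorem 1

#### Part 1: Decoding a weighted cube

A *weighted cube* for $U$ consists of positive weights $(p_e)_{e\in\mathcal E}$ on a finite set, an affine map $Y:U\to\mathbb R^{\mathcal E}$ whose image contains $[-1,1]^{\mathcal E}$, and a random subset $C\subseteq\mathcal E$. Its *width* is $W=\sum_e\sqrt{p_e}$. We require

$$\sum_{e\in C}p_e|Y_e(u)|\le1\ \text{ for all }u\text{ and all possible }C,\qquad\Pr(e\in C)=\frac1{W\sqrt{p_e}}.\tag{6}$$

Taking $Y(u)$ to be the all-ones vector shows that $\sum_{e\in C}p_e\le1$.

**Lemma 3.** *If $U$ has a weighted cube of width $W$ and $V$ is a simplex with at least $2^{|\mathcal E|}$ actions, every $\varepsilon$-solver has $L_u\ge W/(453\varepsilon)$.*

*Proof.* Assume $L_u<\infty$. Put $\mu_e=\sqrt{p_e}/W=p_e\Pr(e\in C)$, so that $\sum_e\mu_e=1$. Label the columns by vectors $s\in\{\pm1\}^{\mathcal E}$, using every label at least once. For a vector of offsets $o=(o_s)$, define

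$$P_o(u,s)=a\Big(\sum_e\mu_es_eY_e(u)-o_s\Big),\qquad a=160\varepsilon.$$

Let $Z(o)=\operatorname{clip}Y(u(P_o))$. Every signed sum $\sum_{e\in C}\pm p_eY_e$ is a test, so

$$\sum_{e\in C}p_e|Z_e(o)-Z_e(o')|\le aL_u\|o-o'\|_\infty.\tag{7}$$

For $\theta\in[-1,1]^{\mathcal E}$, let $o(\theta)_s=\sum_e\mu_es_e\theta_e$. A best response to $u$ in this game earns $a\sum_e\mu_e|Y_e(u)-\theta_e|$, and the value is zero. Hence

$$\sum_e\mu_e|Z_e(o(\theta))-\theta_e|\le1/160.$$

Convolve $Z$ with a sufficiently narrow smooth kernel. The result, still called $Z$, is smooth, takes values in the cube, satisfies (7), and satisfies the last inequality with $1/80$. Since $\sum_e\mu_e|Y_e|\le1$ by (6), only games of norm at most $400\varepsilon$ are involved.

Let $t_e=\partial Z_e(o(\theta))/\partial\theta_e$. Draw the coordinates of $\theta$ independently from $f_0$. Integration by parts gives

$$\mathbb Et_e-1=-\mathbb E\big[(Z_e-\theta_e)f_0'(\theta_e)/f_0(\theta_e)\big].$$

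By Cauchy–Schwarz and $|Z_e-\theta_e|\le2$,

$$\mathbb E\sum_e\mu_et_e\ge1-\sqrt{10\cdot2/80}=\tfrac12.\tag{8}$$

We bound the same sum from above by the argument behind Littlewood's mixed-norm inequality. Fix $\theta$ and $C$, and put $R_{es}=p_e\,\partial Z_e/\partial o_s$ for $e\in C$. By (7), $\|R\|_{\infty\to1}\le aL_u$. Also $\sum_{e\in C}\mu_e^2\le W^{-2}$. The chain rule, Cauchy–Schwarz and Khintchine's inequality give

$$\sum_{e\in C}p_et_e=\sum_s\sum_{e\in C}\mu_es_eR_{es}\le\frac1W\sum_s\Big(\sum_{e\in C}R_{es}^2\Big)^{1/2}\le\frac{\sqrt2}W\,\mathbb E_\xi\|R^T\xi\|_1\le\frac{\sqrt2\,aL_u}W.$$

Averaging over $C$ turns the left side into $\sum_e\mu_et_e$. Comparison with (8) yields $L_u\ge W/(320\sqrt2\,\varepsilon)$. ∎

#### Part 2: The block construction

Suppose $b2^j\le n$. Label the rows by pairs $(\beta,\omega)\in[b]\times\{\pm1\}^j$, using every label. Let $\mathcal E=[b]\times[j]$ and $p_e=1/b$. Define $Y_{\beta i}$ to be $b\omega_i$ on rows labeled $(\beta,\omega)$ and zero on the other blocks.

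Playing a uniform block, and then independent signs with the desired means, shows that the image of $Y$ contains the cube. Let $C=[b]\times\{i\}$ for uniform $i\in[j]$. Then (6) holds with $W=j\sqrt b$.

It remains to choose $b$ and $j$. Since $2\le k\le n$, we have $1\le\ell\le\log_2n$. If $k\le6\log_2n$, then $\sqrt{k\ell}=O(\log n)$ and Lemma 2 suffices.

Otherwise $k>6\ell$ and $\log_2m\ge k/2$. Let $j=\lfloor\ell\rfloor$, and let $b$ be the largest power of two not exceeding $k/(6j)$. Then

$$b2^j\le\frac k6\cdot\frac{2n}k\le n,\qquad bj\le\frac k6\le\frac13\log_2m,\qquad j^2b\ge\frac{k\ell}{24}.\tag{9}$$

Lemma 3 gives $L_u=\Omega(\sqrt{k\ell}/\varepsilon)$. ∎

### A.3 The upper bound in Theorem 1

#### Part 1: Accuracy and derivatives

The parameters satisfy $1\le\kappa\le n$ and $4\le q=3+\ell+\log_2\ell\le4\ell$. Since $\psi$ is convex and nonpositive,

$$0\le-\sum_i\psi(u_i)\le-n\psi(1/n)\le1+\log(1+n/\kappa)\le q.$$

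The terms added to $u^TPv$ in (4) therefore vary by at most $2\sigma+\tau q+\rho\log m=\varepsilon$. Each saddle point has duality gap at most $\varepsilon$ in $P$. The gap is convex, so the same holds for the expected saddle point.

The saddle point is unique by strict convexity and concavity. It is interior because both regularizers have infinite slope at zero. Put

$$A=\tau\operatorname{diag}(\psi''(u_i)),\qquad B=\rho\operatorname{diag}(1/v_j).$$

Perturb $P$ in direction $D$ and $x$ in direction $\xi$. The linearized optimality conditions say that

$$Dv+P\dot v-\xi+A\dot u\quad\text{and}\quad D^Tu+P^T\dot u-B\dot v$$

are constant vectors, and that $\dot u$ and $\dot v$ each sum to zero. Multiply these vectors by $\dot u$ and $\dot v$, respectively, and subtract:

$$\dot u^TA\dot u+\dot v^TB\dot v=\xi^T\dot u-\dot u^TDv+u^TD\dot v.\tag{10}$$

In particular, the linearized system is nonsingular, so the saddle point is smooth in $(P,x)$. The noise has compact support, so the expectation is smooth in $P$.

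Let $F(P,x)$ be the value of (4). The envelope theorem gives $\nabla_xF=-u$, so $M=\partial u/\partial x$ is symmetric. With $D=0$, equation (10) gives $\xi^TM\xi\ge(M\xi)^TA(M\xi)$. Together with Cauchy–Schwarz, this implies

$$0\preceq M\preceq A^{-1}.\tag{11}$$

From now on, fix $\xi=0$, $\|D\|\le1$ and $g\in[-1,1]^n$. We must bound $|\mathbb E\,g^T\dot u|$. We split each $g_i$ into $g_i(1-\chi(u_i))$ and $g_i\chi(u_i)$.

#### Part 2: Unlikely actions

Let $Q$ be the left side of (10). We have $\sum_i1/A_{ii}\le(1+\kappa)/\tau$ and $\sum_j1/B_{jj}=1/\rho$. Thus

$$Q\le\|\dot u\|_1+\|\dot v\|_1\le\sqrt Q\,\sqrt{(1+\kappa)/\tau+1/\rho}.$$

Since $\sum_i(1-\chi(u_i))^2/A_{ii}\le1/\tau$, another application of Cauchy–Schwarz gives

$$\sum_i(1-\chi(u_i))|\dot u_i|\le\sqrt{Q/\tau}\le\sqrt{\frac{1+\kappa}{\tau^2}+\frac1{\tau\rho}}.\tag{12}$$

For the logit QRE, $A=\tau\operatorname{diag}(1/u_i)$, and the same calculation with $\kappa=0$ and $\chi=0$ proves (1).

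#### Part 3: Likely actions

Let $X_i(x)=g_i\chi(u_i)$. Then $|X_i|\le1$ and $\sum_iX_i^2\le\sum_i\kappa u_i=\kappa$.

The derivative of $F$ in direction $D$ is $h=u^TDv$, and $|h|\le1$. Equality of mixed partial derivatives gives $\dot u_i=-\partial_ih$, where $\partial_i=\partial/\partial x_i$.

Let $w(t)=-q\log(1-t^2/\sigma^2)$ and $\delta_if=w'(x_i)f-\partial_if$. Integration by parts makes $\delta_i$ the adjoint of $\partial_i$ under the noise distribution. All boundary terms below vanish, since the density vanishes to order $q\ge4$ and $w'$ has only simple poles. Hence

$$\Big|\mathbb E\sum_iX_i\dot u_i\Big|=\Big|\mathbb E\,h\sum_i\delta_iX_i\Big|\le\Big(\mathbb E\Big(\sum_i\delta_iX_i\Big)^2\Big)^{1/2}.\tag{13}$$

Let $J_{ij}=\partial_jX_i$. Integrating by parts twice and using $\partial_i\delta_j=\delta_j\partial_i+\mathbf 1_{i=j}\,w''(x_i)$, we obtain

$$\mathbb E\Big(\sum_i\delta_iX_i\Big)^2=\mathbb E\sum_iw''(x_i)X_i^2+\mathbb E\operatorname{tr}(J^2).\tag{14}$$

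This is the analogue of the variance formula for the Skorokhod integral [Nualart, 2006].

For the first term of (14), write $y_i=1-x_i^2/\sigma^2$, so that $\sigma^2w''(x_i)\le4q/y_i^2$. The coordinates with $y_i\ge1/2$ contribute at most $16q\kappa/\sigma^2$ in total. The set $\{t\in[-1,1]:1-t^2<1/2\}$ has length below $0.6$, and $\int_{-1}^1(1-t^2)^q\,dt\ge2/(q+1)$. Therefore

$$\sigma^2\,\mathbb E\big[w''(x_i)\mathbf 1_{y_i<1/2}\big]\le0.6\cdot4q\,2^{2-q}\cdot\frac{q+1}2\le6q^22^{-q}.$$

Since $n2^{-q}=\kappa/16$ and $q\ge4$, the first term is at most $5q^2\kappa/\sigma^2$.

For the second term, $\chi'=\chi\psi''$ gives $J=GAM/\tau$ with $G=\operatorname{diag}(X)$. By (11), the matrix $N=A^{1/2}MA^{1/2}$ has operator norm at most 1. As $G$ and $A$ commute,

$$\operatorname{tr}(J^2)=\frac{\operatorname{tr}((GN)^2)}{\tau^2}\le\frac{\|GN\|_F^2}{\tau^2}\le\frac\kappa{\tau^2}=\frac{q^2\kappa}{\sigma^2}.$$

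Thus (13) is at most $q\sqrt{6\kappa}/\sigma$.

If $k<n$, then $\log m\le k$. Adding (12) gives

$$L_u\le\frac4\varepsilon\Big((\sqrt6+\sqrt2)\,q\sqrt\kappa+\sqrt{q\log m}\Big)\le\frac{70\sqrt{k\ell}}\varepsilon.$$

If $k=n$, then $\ell=1$, $\kappa=n$ and $q=4$. Here we do not split $g$, and instead apply (13) and (14) to the constant field $X=g$. The estimate for the first term still applies, and $J=0$. This gives $L_u\le16\sqrt{5n}/\varepsilon$. ∎

### A.4 Regularized solvers

For a differentiable convex function, $(\nabla\Phi(x)-\nabla\Phi(x'))^T(x-x')\ge0$. Equality forces the gradients to agree, since $x$ then minimizes $\Phi(\cdot)-\nabla\Phi(x')^T(\cdot)$.

This has two consequences. First, $\nabla\Phi(x)$ depends only on the affine function that $x$ defines on $U$, up to an additive constant. We therefore identify vectors with affine functions. Second, (3) has at most one solution: given two, the corresponding inner products for the two players are nonnegative and sum to zero. A solution exists by Brouwer's theorem.

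**Lemma 4.** *If $U$ and $V$ map affinely onto cubes of dimensions $r,r'\ge1$, every regularized $\varepsilon$-solver has $L_u\ge\sqrt{rr'}/(10\varepsilon)$.*

*Proof.* In the games of Lemma 2, the equality in (5) shows that changing some $c_j$ from $-1$ to $1$ raises $z_j(u_c)$ by at least 1. Thus there are a test $g$, an affine function $x$ and an interval $[t_1,t_2]$ on which

$$\alpha(t)=g(\nabla\Phi(x+tg))$$

has average slope at least $\gamma=r/(4\varepsilon)$. Likewise, for a test $h$ and an affine function $y$ on $V$,

$$\beta(s)=h(\nabla\Psi(y+sh))$$

has average slope at least $\gamma'=r'/(4\varepsilon)$ on an interval $[s_1,s_2]$. Both functions are continuous and nondecreasing. On these intervals, $x+tg$ and $y+sh$ are bounded by $2\varepsilon$ in absolute value.

Put $a=(t_2-t_1)/(\beta(s_2)-\beta(s_1))$. We can halve $a$ by bisecting the first interval and keeping the steeper half. We can double $a$ by splitting the second interval where $\beta$ has made half its increase and keeping the shorter part. Both operations preserve the slope bounds, so we may assume $1\le a\sqrt{\gamma\gamma'}\le2$.

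Consider the games

$$P_{t,s}(u,v)=-x(u)+y(v)+ag(u)h(v)-\big(t+a\beta(s)\big)g(u)+\big(s-a\alpha(t)\big)h(v).$$

Their norm is at most $4\varepsilon+3a\le28\varepsilon$. Substitution shows that $u=\nabla\Phi(x+tg)$ and $v=\nabla\Psi(y+sh)$ solve (3).

Let $\Delta=\alpha(t_2)-\alpha(t_1)$. The row strategies for $P_{t_1,s_2}$ and $P_{t_2,s_1}$ are at distance at least $\Delta$. By the choice of $a$, these games differ only by $(s_2-s_1+a\Delta)h(v)$. Since $\Delta\ge\gamma(t_2-t_1)\ge a\gamma\gamma'(s_2-s_1)$, their distance is at most

$$\Delta\Big(\frac1{a\gamma\gamma'}+a\Big)\le\frac{5\Delta}{2\sqrt{\gamma\gamma'}}.$$

Hence $L_u\ge\frac25\sqrt{\gamma\gamma'}$. ∎

Lemmas 2 and 4 together give $L_u=\Omega(\sqrt{r(r+r')}/\varepsilon)$. Taking $r=\lfloor\log_2n\rfloor$ and $r'=\lfloor\log_2m\rfloor$ matches (2) and proves Theorem 2. ∎

### A.5 Cubes in sequence form

A sequence form polytope is built from points, one for each terminal action, by two operations. Parallel information sets give a Cartesian *product*. An information set gives a *join*, the convex hull of affinely independent copies of its actions' polytopes. Affine maps on the members of a join can be prescribed independently. Strategy counts multiply under products and add under joins.

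After merging nested joins, every product has at least two factors, all of them joins. Every join has at least two members, each a point or a product.

#### Part 1: Proof of Lemma 1

Assign a power of two $w$ to each polytope. A point has $w=1$, and a product has $w=\prod_iw_i$. For a join, $w$ is the largest power of two not exceeding $\sum_iw_i$.

We first show by induction that the polytope maps onto the cube with $w$ vertices. This is immediate for points and products. For a join, sort the $w_i$ in nonincreasing order and place integer intervals of these lengths end to end, starting at zero. Each interval starts at a multiple of its length, and each $w_i$ divides $w$. An initial run of intervals therefore tiles $\{0,\dots,w-1\}$. In binary notation these intervals are the vertex sets of faces of the cube. Map the corresponding members onto those faces, and map the other members to any vertex. The image is convex and contains every vertex, so it is the cube.

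Next we show that $N\le w^3/2$ for every polytope other than a point. For a product, induction gives the stronger bound $N\le w^3/4$. For a join, we have $w_i\le w$ and $\sum_iw_i<2w$.

If $w=2$, all members are points, because products have weight at least 4. Then $N\le3$. If $w\ge4$, at most one member has weight $w$, and the others have weight at most $w/2$. Thus $\sum_iw_i^3\le\frac54w^3$, and

$$N\le\tfrac14\sum_iw_i^3+\sum_iw_i\le\tfrac5{16}w^3+2w\le\tfrac12w^3.$$

Hence $\log_2w\ge\frac13\log_2N$. ∎

#### Part 2: Proof of Theorem 3(a,b)

The norm $\|P\|$ is the largest absolute entry of the reduced normal form. The map from mixed strategies to realization plans is affine, so it does not increase $d$. All normal form upper bounds therefore transfer. The image of the logit QRE is a regularized solver, with $\Phi(x)=\tau\log\sum_u\exp(x^Tu/\tau)$ summed over pure plans, and similarly for $\Psi$.

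Lemmas 1 and 2 give $L_u\ge\log_2N_u/(12\varepsilon)$. By symmetry, $\max\{L_u,L_v\}\ge\log_2(N_uN_v)/(24\varepsilon)$. Dilated entropy achieves $\sqrt2\log(N_uN_v)/\varepsilon$, and $\sqrt2\log2<1$. This proves (a). Part (b) follows from Lemmas 1, 2 and 4 together with (2). ∎

#### Part 3: Proof of Theorem 3(c)

The upper bound transfers as above. If $k\le6\log_2n$, Lemma 2 gives the lower bound. Otherwise, take $b$, $j$ and the $b\times j$ matrix $Y(u)$ from the block construction, and put $r=bj$. By (9) and Lemma 1, some affine map $S$ takes $V$ onto $[-1,1]^{b\times j}$.

Since $b$ is a power of two, there is an orthogonal $b\times b$ matrix $H$ with entries $\pm b^{-1/2}$. By (6), each entry of $H^TY(u)/\sqrt b$ is a test. For $c\in\{\pm1\}^{b\times j}$, define

$$P_c(u,v)=a\big\langle S(v),\,H^TY(u)-c/2\big\rangle,\qquad a=8\varepsilon/r.$$

These games have norm at most $12\varepsilon\sqrt b$, and flipping one sign of $c$ changes the game by $a$ in norm. A best response to $u$ earns $a\|H^TY(u)-c/2\|_1$, with the norm taken entrywise.

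Let $c$ be uniform and $\theta=Hc/2$. Each entry of $\theta$ has fourth moment at most $3/16$. Since $|t-\operatorname{clip}t|\le t^2/4$, we have $\mathbb E\|\theta-\operatorname{clip}\theta\|_F^2\le3r/256$. The min player can achieve $Y(u)=\operatorname{clip}\theta$, so the expected value of $P_c$ is at most $a\sqrt r\sqrt{3r/256}\le ar/8$.

The solver loses at most a further $\varepsilon=ar/8$. Hence

$$\mathbb E\|H^TY(u_c)-c/2\|_1\le r/4,\qquad\text{and so}\qquad\mathbb E\langle c,H^TY(u_c)\rangle\ge r/4.$$

Now (5) gives $r/(4\sqrt b)\le rL_ua/2$. Thus $L_u\ge j\sqrt b/(16\varepsilon)$, and (9) completes the proof. ∎

### A.6 Proof of Theorem 4

The quantity $\Lambda$ is 1 on points and adds over products. On a join, Cauchy–Schwarz gives $\Lambda=(\sum_i\Lambda_i^2)^{1/2}$.

#### Part 1: Upper bound

For a terminal action $i$, let $\pi_i$ be the product of the ratios $\Lambda(\text{factor})/\Lambda(\text{product})$ over the products on the path to $i$. By induction, $\sum_i\pi_iu_i=1$ for all $u\in U$. We also claim that for every $\gamma\in\mathbb R^{\mathcal T}_{\ge0}$,

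$$\Big(\sum_i\gamma_i^2/\pi_i^2\Big)^{1/2}\le\Lambda\max_{u\in U}\gamma^Tu.\tag{15}$$

To see this, let $G_j$ denote the maximum on the $j$th member or factor, and use induction. At a join, the left side is at most $(\sum_j\Lambda_j^2G_j^2)^{1/2}\le\Lambda\max_jG_j$. At a product, it is at most $\Lambda(\sum_jG_j^2)^{1/2}\le\Lambda\sum_jG_j$.

Let $x_i=(\varepsilon/4)\pi_i\zeta_i$ for $i\in\mathcal T$, with independent $\zeta_i\sim f_0$. Compute the reduced normal form logit QRE of $P(u,v)-x^Tu$ at rationality $2\log(N_uN_v)/\varepsilon$, and return the expected realization plans. The noise and the entropies each contribute at most $\varepsilon/2$ to the duality gap.

Every nonnegative affine function on $U$ has the form $\gamma^Tu$ with $\gamma\in\mathbb R_{\ge0}^{\mathcal T}$. This follows by induction: restrict the function to each member of a join, and split it into nonnegative summands on a product. For a test $g$, write $g+1=\gamma^Tu$, so that $\max_u\gamma^Tu\le2$.

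As in Appendix A.3, a perturbation with $\|D\|\le1$ gives $\dot u_i=-\partial h/\partial x_i$, where $h=D(u,v)$ and $|h|\le1$. Integrate by parts once. The scores are independent and have mean zero, so (15) gives

$$|\mathbb E\,\gamma^T\dot u|\le\frac4\varepsilon\Big(10\sum_i\gamma_i^2/\pi_i^2\Big)^{1/2}\le\frac{8\sqrt{10}\,\Lambda}\varepsilon\le\frac{26\Lambda}\varepsilon.$$

#### Part 2: Lower bound

In each join, pair up the members that are points, ignoring at most one. Let $\mathcal E$ be the set of all pairs, and treat each pair as a single member. Define $W$ to be 1 on pairs, additive over products, and $(\sum_iW_i^2)^{1/2}$ on joins.

We build a weighted cube of width $W$. At each join, play member $i$ with probability $W_i^2/W^2$, and let $p_e$ be the resulting realization probability of the pair $e=\{e^+,e^-\}$. Induction gives $\sum_e\sqrt{p_e}=W$. Put $Y_e(u)=(u_{e^+}-u_{e^-})/p_e$. Varying the split within each pair shows that the image of $Y$ contains the cube.

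To draw $C$, descend from the root. Keep all members of each join, and keep one factor of each product, chosen with probability $W_i/W$. Let $C$ consist of the pairs reached. By induction, $\sum_{e\in C}(u_{e^+}+u_{e^-})\le1$ for all $u$. Multiplying the ratios of consecutive values of $W$ along the path to $e$ gives $\sqrt{p_e}\Pr(e\in C)=1/W$. Thus (6) holds.

Finally, we show by induction that $\Lambda+1\le3W$ for every join and product. Products have at least two factors, so they satisfy the stronger bound $\Lambda+2\le3W$.

Consider a join with $\nu$ points among its members. If it has no other members, then $\nu\ge2$ and $\sqrt\nu+1\le3\sqrt{\lfloor\nu/2\rfloor}$. Otherwise, let $\alpha$ be the Euclidean norm of the values $\Lambda_i$ of its product members. Then $9W^2\ge(\alpha+2)^2+9\lfloor\nu/2\rfloor$, while

$$(\Lambda+1)^2=\big(\sqrt{\alpha^2+\nu}+1\big)^2\le(\alpha+1)^2+3\nu\le(\alpha+2)^2+6\lfloor\nu/2\rfloor.$$

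Hence $W\ge\Lambda/3$. Since $|\mathcal E|\le|\mathcal T|$, Lemma 3 applies and gives $L_u\ge\Lambda/(1359\varepsilon)$. ∎
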